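\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}[1]{\mathds{1}_{#1}}
\DeclareMathOperator{\sgn}{sign}

\title[The critical price of a measurement]{The critical price of a measurement in stochastic control with freely chosen observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

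\begin{document}

\begin{abstract}
A controller steers a hidden diffusion and may buy readings of it, corrupted by Gaussian noise, at any times and at any noise levels $\beta$. There is no fixed fee per reading. We determine for which prices the optimal cost is always attained with finitely many readings. For Lipschitz diffusions with relaxed controls on a compact set, under growth and moment conditions, this holds in every model if and only if the price is at least a constant times $1/\beta$ for large $\beta$. With bounded costs and a bounded sensor, the number of readings then has an exponential tail with explicit constants that depend neither on the dimension nor on the dynamics. For prices proportional to $\beta^{-q}$ there is a second threshold. If $1<q<2$, linear Gaussian models whose costs have bounded second derivatives still admit a finite optimal policy for almost every initial mean, whereas one smooth scalar model with a nonlinear sensor admits none for any prior. If $q\ge2$, the linear Gaussian statement fails too. Finally, for $1<q<2$, the expected number of readings needed for $\varepsilon$-optimality is of exact order $\varepsilon^{-2(q-1)/(2-q)}$ in the worst case over uniformly bounded models of all dimensions.
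\end{abstract}

\keywords{Stochastic optimal control, partial observation, costly measurements, observation times, Zeno phenomenon, Kalman filter}
\subjclass[2020]{93E20, 93E11, 49N25, 62L05, 90C40}
\maketitle

\section{Introduction}

This work asks when it is optimal to observe a continuously evolving system only finitely many times. Bayer, Djehiche, Rezvanova and Tempone \cite{BDRT} developed dynamic programming for a controlled diffusion that is measured at $n$ prescribed dates. The controller chooses the noise level $\beta$ of each measurement and, in their examples, pays a price proportional to $1/\beta$. They point out that the dates could be left to the controller as well. We study the resulting problem, in which
\begin{itemize}
\item the number, the times and the noise levels of the readings are all chosen adaptively, together with the control of the state;
\item several readings may be taken one after another at the same instant;
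\item there is no fixed fee and no upper limit on $\beta$, so readings can be arbitrarily cheap.
\end{itemize}

It is then no longer clear that observation remains discrete. A physician who can order ever cheaper and ever noisier tests might always gain by adding one more. In that case no finite testing plan is optimal, and a plan computed with $n$ dates reflects the choice of $n$. We show that the price $1/\beta$ lies exactly on the boundary between these two situations, and on the finite side of it.

\subsection*{Literature review}

Work on freely chosen observation times usually enforces discreteness by assumption. One charges a positive fee for every observation \cite{AF77,DE18,RT}, or limits their number \cite{BK15}. In sequentially planned experiments \cite{Sch93}, the batch size is a positive integer, so there is a smallest reading. The number of paid readings is then bounded directly by the budget. At the other extreme, a convex flow cost of precision is used to model continuous monitoring \cite{MS01}.

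Controlled precision on a prescribed time grid goes back at least to \cite{MPD67} in the linear--quadratic case; see \cite{Dav26} for a recent scalar Gaussian problem. The maximum principle \cite{BBST1} and the numerical method \cite{BBST2}, which continue \cite{BDRT}, also keep the dates fixed.

The value of a \emph{single} weak signal is well understood \cite{RS84,KMS08,DG20}. In particular, when the decision maker is indifferent between two actions, this value can be of the order of the square root of the precision, that is, of order $1/\beta$. Our negative examples build on this fact. It does not decide the case of the price $1/\beta$, where value and price have the same order at every small scale. We know of no earlier general finiteness theorem in that case.

Our counting argument uses a likelihood martingale in the manner of Wolfowitz's sequential Cram\'er--Rao inequality \cite{Wol47} and of the decision tree inequality of O'Donnell and Servedio \cite{OS07}. Those results bound a sample size from below. Combined with optimality, the same device will bound it from above. We also use compactness of policies as in Sch\"al \cite{Sch75}, and the classical idea of transporting second differences of a semiconcave value function along optimal trajectories; see \cite{CS04}.

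\subsection*{Our contribution}

A \emph{policy} takes finitely many readings almost surely, and the question is whether the infimum of the cost over policies is attained. Our models have Lipschitz coefficients, a bounded volatility that may be controlled and degenerate, and relaxed controls on a compact set. Either the sensor and the costs are bounded, or they have linear and polynomial growth, respectively, and the prior is sub-Gaussian. Prices are continuous and positive, tend to zero as $\beta\to\infty$, and tend to infinity as $\beta\to0$.

\begin{enumerate}
\item Every model has an optimal policy if and only if
\[
\liminf_{\beta\to\infty}\ \beta\cdot\mathrm{price}(\beta)>0
\]
(Theorem~\ref{thr:critical}). Suppose that the price is $\kappa/\beta$, the sensor is bounded by $L$ and the operating cost by $B$. Then every optimal policy takes on average at most
\[
7(BL/\kappa)^2+BL/\kappa
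\]
readings, and the loss from allowing only $n$ readings decays exponentially in $n$. In such a model, every feedback rule that attains the minimum in the Bellman equation stops reading by itself and is optimal (Theorem~\ref{thr:feedback}).
\item For linear Gaussian models whose costs have bounded second derivatives, the price $\kappa\beta^{-q}$ admits an optimal policy for almost every initial mean whenever $0<q<2$ (Theorem~\ref{thr:kalman}). The costs need not be convex. Neither the exponent $2$ nor, for $q>1$, the words ``almost every'' can be improved.
\item This wider range does not extend to nonlinear sensors. There is a smooth, autonomous model with a scalar Brownian state in which, for every $q>1$ and every prior, the reading times of nearly optimal policies become dense (Theorem~\ref{thr:dense}).
\item For $1<q<2$, an $\varepsilon$-optimal policy in a bounded model needs only $O(\varepsilon^{-2(q-1)/(2-q)})$ readings on average. This order is attained by models that depend on $\varepsilon$ and have growing dimension (Theorem~\ref{thr:rate}).
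\end{enumerate}

The reason behind the first result is the following. A reading that costs $\kappa/\beta$ is worth buying only if its noise has a covariance of order $\kappa$ with the total cost, however large $\beta$ is. The noises of different readings are orthogonal, so a cost of finite variance can support only boundedly many of them on average.

\subsection*{Outline of this work}

Section~\ref{sec:example} computes the value of one weak reading in an example. Section~\ref{sec:general} formulates the problem and identifies the critical price. Section~\ref{sec:kalman} treats linear Gaussian models. Section~\ref{sec:below} studies general models below the critical price. A compactness lemma is proved in Appendix~\ref{sec:appendix}.

\section{A motivating example}
\label{sec:example}

It is convenient to describe a reading by its \emph{strength} $s=1/\beta$ and to normalize its noise. Its \emph{precision} is $s^2$. We write $\Phi$ for the standard normal distribution function.

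Let $X$ be a standard Brownian motion with $X_0=0$. A reading at time $t$ returns $Y=sX_t+Z$, where $Z\sim\Nor(0,1)$, and costs $c(s)$. The controller chooses $\alpha_t\in[-1,1]$ and minimizes
\begin{equation}\label{eq:example}
\E\Big[\int_0^T(1+\alpha_t\tanh X_t)\,\dd t+\sum_n c(s_n)\Big].
\end{equation}
Suppose that no reading is planned before time $\tau>0$. By symmetry, the expected running cost on $[0,\tau]$ equals $\tau$ for every control. Now insert a reading of strength $s$ at time $\tau/2$, use $\alpha_t=-\sgn Y$ on $[\tau/2,\tau]$, and ignore this reading afterwards. The expected running cost falls by
\begin{equation}\label{eq:gain}
\int_{\tau/2}^{\tau}\E\big[(2\Phi(sX_{\tau/2})-1)\tanh X_t\big]\dd t=\gamma s+o(s),\qquad s\downarrow0,
\end{equation}
where Gaussian integration by parts gives
\[
\gamma=\sqrt{\frac2\pi}\,\frac\tau2\int_{\tau/2}^\tau\E\big[\cosh^{-2}X_t\big]\dd t>0.
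\]
Thus, if $\liminf_{s\downarrow0}c(s)/s=0$, it always pays to put a weaker reading before the first one. If $c(s)=\kappa s$, then arbitrarily weak readings can still be profitable, namely when $\gamma>\kappa$. To prove finiteness we therefore have to consider all the readings together.

\section{General theory}
\label{sec:general}

\subsection{Formulation of the problem}

The letter $K$ denotes finite constants that may change from line to line. They never depend on the policy or on the auxiliary fee $\eta$ introduced below.

\begin{definition}[Model and price]\label{def:model}
A \emph{model} consists of a horizon $T>0$, a compact metric space $A$, a prior $\mu_0\in\mathcal P(\R^d)$, and continuous functions $b(t,x,a)$, $\sigma(t,x,a)$, $h(t,x)$, $\ell(t,x,a)\ge0$ and $g(x)\ge0$. The sensor $h$ may be vector-valued. The functions $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $(t,a)$, and $\sigma$ is bounded. Moreover, one of the following holds.
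\begin{itemize}
\item[(B)] $|h|\le L$ and $T\sup\ell+\sup g\le B$ for some $L,B>0$. We then call the model \emph{bounded}.
\item[(G)] $|h|\le K(1+|x|)$ and $\ell+g\le K(1+|x|^r)$ for some $r\ge1$, and $\int e^{\lambda|x|^2}\mu_0(\dd x)<\infty$ for some $\lambda>0$.
\end{itemize}
A \emph{price} is a continuous function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$, $c(s)>0$ for $s>0$, and $c(s)\to\infty$ as $s\to\infty$.
\end{definition}

As usual in existence theory, controls are relaxed, that is, $\alpha_t\in\mathcal P(A)$. The state solves
\begin{equation}\label{eq:sde}
\dd X_t=\int_A b(t,X_t,a)\,\alpha_t(\dd a)\,\dd t+\Big(\int_A\sigma\sigma^\top(t,X_t,a)\,\alpha_t(\dd a)\Big)^{1/2}\dd W_t,\qquad X_0\sim\mu_0.
\end{equation}
The square root is Lipschitz in $x$, by the inequality $\||S|-|S'|\|\le\sqrt2\|S-S'\|$ for the Hilbert--Schmidt norm \cite{AY81}. Hence \eqref{eq:sde} has a unique strong solution. If $A$ is convex, $b$ is affine in $a$, $\sigma$ is uncontrolled and $\ell$ is convex in $a$, one can replace $\alpha_t$ by its barycentre, and relaxation is unnecessary.

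The $n$-th reading, taken at time $t_n$ with strength $s_n>0$, is
\[
Y_n=s_nh_n+Z_n,\qquad h_n\coloneqq h(t_n,X_{t_n}).
\]
The $Z_n$ are standard normal vectors. The controller also has a uniform random seed $U$. The variables $U,X_0,W,Z_1,Z_2,\dots$ are independent.

\begin{definition}[Policy]\label{def:policy}
Put $t_0=0$. At stage $n\ge1$, a \emph{policy} $\pi$ makes one of two decisions, as a measurable function of $(U,Y_1,\dots,Y_{n-1})$. Either it selects $t_n\in[t_{n-1},T]$, a control path on $[t_{n-1},t_n]$ and a strength $s_n>0$, or it stops reading and selects a control path on $[t_{n-1},T]$. The number $N$ of readings is required to be finite almost surely.
\end{definition}

Set $Y_n=0$ for $n>N$, and introduce
\[
\F_n=\sigma(U,Y_1,\dots,Y_n)\ \subset\ \G_n=\sigma(U,X_0,W,Z_1,\dots,Z_n).
\]
The event $\{N\ge n\}$ belongs to $\F_{n-1}$. On this event, $t_n$ and $s_n$ are $\F_{n-1}$-measurable and $h_n$ is $\G_{n-1}$-measurable. The noise $Z_n$ is independent of $\G_{n-1}$.

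In the proofs we add a fee $\eta\ge0$ to each reading. The operating cost, the payments and the total cost are
\[
R=\int_0^T\!\!\int_A\ell(t,X_t,a)\,\alpha_t(\dd a)\,\dd t+g(X_T),\qquad
\Pi=\sum_{n\le N}\big(c(s_n)+\eta\big),\qquad \C=R+\Pi.
\]
Let $J^\eta(\pi)=\E[\C]$ and $V^\eta=\inf_\pi J^\eta(\pi)$. The problem of interest has $\eta=0$, and we write $J=J^0$ and $V=V^0$. A policy is \emph{optimal} if $J(\pi)=V$. If an optimal policy exists, freezing its seed at almost any value gives a nonrandomized one. We denote by $V_n$ the infimum of $J$ over policies with $N\le n$.

In case (G), Gronwall's lemma and the boundedness of $\sigma$ show that $\sup_t|X_t|$ is sub-Gaussian, uniformly over policies. In this case we fix $L$ so large that
\begin{equation}\label{eq:subgauss}
\sup_\pi\E\exp\Big(2\sup_t|h(t,X_t)|^2/L^2\Big)<\infty.
\end{equation}
In both cases, all moments of $R$ are bounded uniformly over policies. Forcing a policy to stop after $n$ readings therefore raises its cost by at most $K\,\Pb(N>n)^{1/2}$. Since $V\le V^\eta\le V_n+n\eta$, it follows that
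\begin{equation}\label{eq:limits}
\lim_{n\to\infty}V_n=V=\lim_{\eta\downarrow0}V^\eta.
\end{equation}

As in \cite{BDRT}, we can use the conditional law of $X$ as a state variable. This gives a Markov decision process, indexed by the stage, with states $z=(t,\mu)$ and a cost-free terminal state. We denote its decisions by $u$, its expected stage cost by $\rho(z,u)$ and its transition kernel by $Q(\dd z'|z,u)$. The kernel consists of the Fokker--Planck flow followed by a Bayes update.

Appendix~\ref{sec:appendix} shows that $\rho$ is lower semicontinuous and $Q$ is weakly continuous. For $\eta>0$, any strategy of finite cost stops almost surely, so the standard theory for nonnegative costs applies \cite[Chapter 9]{BS78}: the value $V^\eta(z)$ is lower semicontinuous, it satisfies the Bellman equation, and there is a Borel optimal feedback. The appendix also proves the next lemma.

\begin{lemma}[Compactness]\label{lem:compact}
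Let $\eta_j\to\eta\ge0$, and let $\pi_j$ be policies with $\sup_jJ^{\eta_j}(\pi_j)<\infty$ under which the laws of $N$ are tight. Then there is a policy $\pi$ with $J^\eta(\pi)\le\liminf_jJ^{\eta_j}(\pi_j)$.
\end{lemma}

For $\eta>0$, minimizing sequences have bounded $\E N$, so $J^\eta$ has a minimizer $\pi_\eta$. By \eqref{eq:limits} and Lemma~\ref{lem:compact}, \emph{an optimal policy exists as soon as $N$ is tight under $\pi_{\eta_j}$ for some sequence $\eta_j\downarrow0$.}

\subsection{Counting the readings}

We write $\Pi_{>j}$ for the sum of the payments for the readings of index $n>j$.

\begin{lemma}[Moments of the payments]\label{lem:payments}
Let $\pi$ minimize $J^\eta$, where $\eta\ge0$. In case \textup{(B)},
\[
\E[\Pi_{>j}|\F_j]\le B,\qquad \E[\Pi_{>j}^2|\F_j]\le2B^2,\qquad j\ge0.
\]
In case \textup{(G)}, $\|\C\|_4\le K\big\|1+\sup_t|X_t|^r\big\|_4$, where $K$ does not depend on the prior.
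\end{lemma}

\begin{proof}
On any event of $\F_j$ contained in $\{N>j\}$, we can stop reading at time $t_j$ and use a constant control. This does not lower the cost. Since $\ell,g\ge0$, we obtain
\[
\E[\Pi_{>j}|\F_j]\le\E[\zeta|\F_j],
\]
with $\zeta=B$ in case (B). In case (G), the moment estimate for \eqref{eq:sde} started at $t_j$ gives the same inequality with $\zeta=K(1+\sup_t|X_t|^r)$.

The $n$-th payment $a_n=\ind{\{n\le N\}}(c(s_n)+\eta)$ is $\F_{n-1}$-measurable, and $\Pi_{>j}^2\le2\sum_{n>j}a_n\Pi_{>n-1}$. Conditioning each term on $\F_{n-1}$ proves the assertion in case (B). Garsia's lemma \cite{Gar73} states that a predictable increasing sum whose conditional remainders are bounded by $\E[\zeta|\F_j]$ has $L^p$ norm at most $p\|\zeta\|_p$. With $p=4$ it gives the assertion in case (G).
\end{proof}

The main estimate is expressed in terms of
\begin{equation}\label{eq:k}
k(\eta)=\inf_{0<s\le1/L}\frac{c(s)+\eta}{s},\qquad c_L=\inf_{s\ge1/L}c(s)>0.
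\end{equation}

\begin{lemma}[Counting lemma]\label{lem:count}
Let $\pi$ minimize $J^\eta$, where $\eta\ge0$ and $k(\eta)>0$. Then $\E N\le K(1+k(\eta)^{-2})$. In case \textup{(B)}, for every $j\ge0$,
\begin{equation}\label{eq:count}
\E[(N-j)^+|\F_j]\le n(\eta)\coloneqq\frac{7B^2L^2}{k(\eta)^2}+\frac{B}{c_L}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: replacing one reading by noise.} Fix $n$ and an event $E\in\F_{n-1}$ with $E\subset\{N\ge n\}$. Modify $\pi$ on $E$ as follows. Do not buy the $n$-th reading. Draw a standard normal vector from an enlarged seed instead, and continue to follow $\pi$ as if this vector were $Y_n$.

Given $\G_{n-1}$, this changes the law of $Y_n$ from $\Nor(s_nh_n,I)$ to $\Nor(0,I)$. All subsequent decisions and states are the same functions of $Y_n$ and of the other random inputs as before. On $E$, the law of the modified experiment therefore has the density
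\[
\Lambda_n=\exp\big(-s_nh_n\cdot Z_n-\tfrac12s_n^2|h_n|^2\big)
\]
with respect to the original law. In particular, the modified rule stops almost surely and is a policy. Its cost is
\[
\E[\ind{E^c}\C]+\E\big[\ind{E}\Lambda_n(\C-c(s_n)-\eta)\big].
\]
Since $\E[\Lambda_n|\G_{n-1}]=1$, optimality of $\pi$ yields
\begin{equation}\label{eq:delete}
\E\big[\ind{E}(c(s_n)+\eta)\big]\le\E\big[\ind{E}(\Lambda_n-1)\C\big].
\end{equation}

\emph{Step 2: a martingale.} Let $I_n$ be the indicator of $\{n\le N,\ s_n\le1/L\}$, and put $D_n=I_n(\Lambda_n-1)/s_n$. The $D_n$ are martingale differences for $(\G_n)$. Since $s\mapsto(e^{as^2}-1)/s^2$ is nondecreasing for $a\ge0$,
\begin{equation}\label{eq:variance}
\E[D_n^2|\G_{n-1}]=I_n\frac{e^{s_n^2|h_n|^2}-1}{s_n^2}\le I_nL^2\big(e^{|h_n|^2/L^2}-1\big).
\end{equation}
Thus $D_n\in L^2$, and $\C\in L^2$ by Lemma~\ref{lem:payments}. Because $E$ is arbitrary, \eqref{eq:delete} is an inequality between conditional expectations given $\F_{n-1}$. Dividing it by $s_n$ gives
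\begin{equation}\label{eq:influence}
k(\eta)I_n\le\E[D_n\C|\F_{n-1}].
\end{equation}

\emph{Step 3: case \textup{(B)}.} Fix $j<j'$, and set $N'=\sum_{j<n\le j'}I_n$ and $M=\sum_{j<n\le j'}D_n$. Write $\E_j=\E[\,\cdot\,|\F_j]$. As $\E_jM=0$, we may subtract from $\C$ the constant $B/2$ and the first $j$ payments. By \eqref{eq:influence}, the Cauchy--Schwarz inequality, Lemma~\ref{lem:payments} and \eqref{eq:variance},
\[
k(\eta)\,\E_jN'\le\E_j\big[M(R-B/2+\Pi_{>j})\big]\le\big(\tfrac12+\sqrt2\big)B\,\sqrt{e-1}\,L\,(\E_jN')^{1/2}.
\]
Hence $\E_jN'\le7B^2L^2/k(\eta)^2$, and we let $j'\to\infty$. There are at most $\Pi_{>j}/c_L$ readings with $n>j$ and $s_n>1/L$. This proves \eqref{eq:count}.

\emph{Step 4: case \textup{(G)}.} Take $j=0$ and put $\Xi=L^2\exp(\sup_t|h(t,X_t)|^2/L^2)$. By \eqref{eq:variance}, the predictable quadratic variation satisfies $\langle M\rangle\le N'\Xi$. Lenglart's inequality \cite{Len77} gives $\E|M|^{4/3}\le4\E\langle M\rangle^{2/3}$. By H\"older's inequality and \eqref{eq:subgauss},
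\[
\E|M|^{4/3}\le4(\E N')^{2/3}(\E\Xi^2)^{1/3}\le K(\E N')^{2/3}.
\]
Consequently $k(\eta)\E N'\le\|\C\|_4\|M\|_{4/3}\le K(\E N')^{1/2}$, and we finish as in Step 3.
\end{proof}

\subsection{The critical price}

\begin{theorem}[Critical price]\label{thr:critical}
For a price $c$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_{s\downarrow0}c(s)/s>0$.
\item[(ii)] Every model has an optimal policy.
\end{enumerate}
If \textup{(i)} holds, every optimal policy has $\E N<\infty$. If in addition the model is bounded, then with $n_*=n(0)$ from \eqref{eq:count}, every optimal policy satisfies
\begin{equation}\label{eq:tails}
\E N\le n_*,\qquad \Pb(N>n)\le n_*e^{-n/n_*},
\end{equation}
and $0\le V_n-V\le Bn_*e^{-n/n_*}$ for all $n\ge0$. For $c(s)=\kappa s$, that is, for the price $\kappa/\beta$, we have $n_*=7(BL/\kappa)^2+BL/\kappa$.
\end{theorem}

\begin{proof}
Assume (i). Then $k(\eta)\ge k(0)>0$, so Lemma~\ref{lem:count} bounds $\E N$ under $\pi_\eta$ uniformly in $\eta>0$. Hence $N$ is tight and an optimal policy exists. The same lemma, with $\eta=0$, bounds $\E N$ for every optimal policy.

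In the bounded case, put $e_j=\E(N-j)^+$. Since $\{N>j\}\in\F_j$, inequality \eqref{eq:count} gives
\[
e_j\le n_*\Pb(N>j)=n_*(e_j-e_{j+1}).
\]
Thus $e_{j+1}\le e^{-1/n_*}e_j$ and $e_0\le n_*$. As $\Pb(N>n)\le e_n$, this proves \eqref{eq:tails}. Stopping an optimal policy after $n$ readings raises its cost by at most $B\,\Pb(N>n)$, which proves the bound on $V_n-V$.

Now assume that (i) fails, and consider the model \eqref{eq:example}. If it had an optimal policy, it would have a nonrandomized one. This policy cannot read at time $0$, since such a reading is pure noise and can be drawn from the seed for free. Let $\tau>0$ be the deterministic time of its first reading, or $\tau=T$ if it takes none. By \eqref{eq:gain}, inserting a reading at $\tau/2$ changes the cost by $c(s)-\gamma s+o(s)$. This is negative for a suitable small $s$, a contradiction.
\end{proof}

Without a fee, a feedback rule obtained from the Bellman equation might conceivably take infinitely many readings and never reach the horizon. The next theorem excludes this. We write $V(z)$ for the value at $z=(t,\mu)$, and we only allow decisions that stop or have $s>0$.

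\begin{theorem}[Verification of feedback rules]\label{thr:feedback}
Consider a bounded model and a price satisfying \textup{(i)}, with $\eta=0$. For every $z$,
\begin{equation}\label{eq:bellman}
V(z)=\min_u\Big\{\rho(z,u)+\int V(z')\,Q(\dd z'|z,u)\Big\},
\end{equation}
and the minimum is attained by a universally measurable feedback $u^*(z)$. Every such feedback takes finitely many readings almost surely and is optimal.
\end{theorem}

\begin{proof}
The function $V=\lim_{\eta\downarrow0}V^\eta$ is Borel. Consider the pairs $(z,P)$ in which $P$ is the law of the sequence of states and decisions under an optimal policy started at $z$. They form a Borel set, since they are described by the initial condition, countably many transition identities, the conditions $N<\infty$ and $s_n>0$ almost surely, and equality of the cost with $V(z)$. By Theorem~\ref{thr:critical}, every section of this set is nonempty. The Jankov--von Neumann theorem \cite[Proposition 7.49]{BS78} provides optimal policies that depend on $z$ in a universally measurable way.

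Concatenating an arbitrary decision with these policies gives ``$\le$'' in \eqref{eq:bellman}. The first decision of a nonrandomized optimal policy gives equality. A second application of the selection theorem yields $u^*$.

Let $u^*$ be any universally measurable minimizer. Follow it for $j$ stages and then continue optimally. By \eqref{eq:bellman}, the resulting policy is optimal. Hence \eqref{eq:tails} shows that $\E[N\wedge j]\le n_*$ under $u^*$, for every $j$, so $u^*$ stops almost surely. The expected cost of its first $j$ stages is at most $V(z)$. Monotone convergence shows that it is optimal.
\end{proof}

\section{Kalman filters with control and free observation times}
\label{sec:kalman}

We turn to the setting in which the beliefs are Gaussian. Here discreteness survives well below the critical price, for a different reason. The marginal price of a reading is bounded by the curvature of the value in the mean, and this curvature is controlled in expectation by its initial size.

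\begin{assumption}[Linear Gaussian model]\label{ass:kalman}
The model is of type (G), with
\[
b=F(t)x+b_0(t,a),\qquad\sigma=\sigma(t),\qquad h=H(t)x,\qquad\mu_0=\Nor(m,\Sigma_0),
\]
where $\Sigma_0$ is fixed and may be singular. The functions $\ell(t,\cdot,a)$ and $g$ are of class $C^2$, with uniformly bounded second derivatives.
\end{assumption}

\begin{theorem}[Finiteness in the Gaussian case]\label{thr:kalman}
Let Assumption~\ref{ass:kalman} hold. Let the price be $c(s)=\psi(s^2)$, where $\psi\in C^1(0,\infty)$ and $\psi'(p)\to\infty$ as $p\downarrow0$. Then an optimal policy exists for Lebesgue-almost every $m\in\R^d$. In particular, this holds for the price $\kappa\beta^{-q}$ with $0<q<2$.
\end{theorem}

We first collect some facts about the filter. Its covariance never exceeds the covariance without readings, so it stays in a bounded set. A reading of precision $p$ takes the belief $\Nor(m,\Sigma)$ to $\Nor(m+\zeta_p,\Sigma_p)$, where
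\[
\Sigma_p=\Sigma^{1/2}\big(I+p\,\Sigma^{1/2}H^\top H\Sigma^{1/2}\big)^{-1}\Sigma^{1/2},\qquad\zeta_p\sim\Nor(0,\Sigma-\Sigma_p).
\]
From this formula, for $0<p'<p$,
\begin{equation}\label{eq:riccati}
\partial_p\Sigma_p=-\Sigma_pH^\top H\Sigma_p,\qquad\Sigma_p\preceq\Sigma_{p'}\preceq\big(1+K(p-p')\big)\Sigma_p.
\end{equation}
For every $p>0$, the matrices $\Sigma-\Sigma_p$ and $\Sigma_pH^\top$ have the same range as $\Sigma H^\top$.

Fix $\eta>0$ and write $v(t,m,\Sigma)=V^\eta(t,\Nor(m,\Sigma))$. Taking no readings shows that $0\le v\le K(1+|m|^r)$. Let $\Psi(t',t)$ be the fundamental matrix of $\dot x=F(t)x$. A policy for the mean $m$ at time $t$ can be \emph{translated} into one for the mean $m+x$, by subtracting $s_nH(t_n)\Psi(t_n,t)x$ from each reading before using it. Translation leaves all decisions unchanged and shifts the state path by $\Psi(\cdot,t)x$.

\begin{lemma}[Regularity of the value]\label{lem:regular}
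There is a constant $K_0$, independent of $\eta$, such that $m\mapsto v(t,m,\Sigma)-K_0|m|^2/2$ is concave. Moreover, if $\Sigma$ lies in a fixed bounded set and $\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma$ with $\delta\le1/2$, then
\begin{equation}\label{eq:sigma}
v(t,m,\Sigma')\le v(t,m,\Sigma)+K\delta(1+|m|^r).
\end{equation}
\end{lemma}

\begin{proof}
Translation is a bijection between the policies for different means. The cost of a translated policy, if finite, has a Hessian in $m$ bounded by a constant $K_0$. Taking the infimum proves the first claim.

For the second, use an optimal policy for $\Nor(m,\Sigma)$ under the prior $\Nor(m,\Sigma')$. The density $\varrho$ of the latter measure with respect to the former satisfies
\[
\|\varrho-1\|_2^2\le(1-\delta^2)^{-d/2}-1\le K\delta^2.
\]
The cost changes by $\E[(\varrho(X_t)-1)\C]$, and $\|\C\|_2\le K(1+|m|^r)$ by Lemma~\ref{lem:payments}.
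\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:kalman}]
Run a Borel optimal feedback $\pi_\eta$ from $\Nor(m,\Sigma_0)$. On $\{n\le N\}$, let $\Nor(m_n,\Sigma^n)$ be the belief just before the $n$-th reading, and let $p_n=s_n^2$. Define
\[
f_n(x)=\int v\big(t_n,m_n+x+y,\Sigma^n_{p_n}\big)\,\Nor\big(0,\Sigma^n-\Sigma^n_{p_n}\big)(\dd y)
\]
and
\[
\delta_n(x)=2f_n(0)-f_n(x)-f_n(-x)+K_0|x|^2.
\]
By Lemma~\ref{lem:regular}, the function $\delta_n$ is convex, even and nonnegative, and $\delta_n(0)=0$.

\emph{Step 1: the marginal price is bounded by the curvature.} We suppress $t_n$ and the superscript $n$. By the Bellman equation, $p=p_n$ minimizes
\[
p\mapsto\psi(p)+\E\,v(m_n+\zeta_p,\Sigma_p),
\]
where the expectation is over $\zeta_p$ only. For $p'<p$ close to $p$, \eqref{eq:riccati} and \eqref{eq:sigma} give
\[
\psi(p)-\psi(p')\le K(p-p')(1+|m_n|^r)+\E\,v(m_n+\zeta_{p'},\Sigma_p)-\E\,v(m_n+\zeta_p,\Sigma_p).
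\]
The Gaussian laws here are nondegenerate on the range of $\Sigma H^\top$, and $v$ has polynomial growth. Hence $f_n$ is smooth along that subspace, and we may differentiate the Gaussian density with respect to $p'$. Divide by $p-p'$ and let $p'\uparrow p$. The heat equation and \eqref{eq:riccati} yield
\[
\psi'(p_n)\le K(1+|m_n|^r)-\frac12\sum_w\partial_w^2f_n(0),
\]
where $w$ runs over the columns of $\Sigma_pH^\top$.

These columns are bounded. With $e_1,\dots,e_d$ the standard basis, we can therefore write $w=\sum_ia_i\Psi(t_n,0)e_i$, where $\sum_i|a_i|\le K_1$ for a deterministic $K_1$. The properties of $\delta_n$ imply
\[
\delta_n(\varepsilon w/K_1)\le\sum_i\delta_n\big(\varepsilon\Psi(t_n,0)e_i\big).
\]
Also, $-\partial_w^2f_n(0)\le\lim_{\varepsilon\to0}\varepsilon^{-2}\delta_n(\varepsilon w)$. With $\varepsilon$ running through $1,\frac12,\frac13,\dots$, we conclude that
\begin{equation}\label{eq:marginal}
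\psi'(p_n)\le K\Big(1+|m_n|^r+\liminf_{\varepsilon\to0}\varepsilon^{-2}\sum_i\delta_n\big(\varepsilon\Psi(t_n,0)e_i\big)\Big).
\end{equation}

\emph{Step 2: the curvature is controlled from time zero.} Fix $p_*>0$ so small that $\psi'>0$ on $(0,p_*]$. Let $\nu$ be the first index $n\le N$ with $p_n\le p_*$, and let $\nu=\infty$ if there is none. Then $\{\nu=n\}\in\F_{n-1}$.

Write $v_0=v(0,\cdot,\Sigma_0)$. Starting from $m\pm x$, use the translate of $\pi_\eta$ up to and including the purchase of reading $\nu$, and continue optimally afterwards. This gives an upper bound on $v_0(m\pm x)$, in which the expected cost remaining after that purchase is $f_\nu(\pm\Psi(t_\nu,0)x)$. The bound is an equality for $x=0$. The payments up to reading $\nu$ do not depend on $x$. The operating cost accrued up to then, or up to $T$ if $\nu=\infty$, has second differences bounded by $K|x|^2$. Therefore, for a constant $K_2$,
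\begin{equation}\label{eq:propagate}
\E\big[\ind{\{\nu<\infty\}}\delta_\nu(\Psi(t_\nu,0)x)\big]\le2v_0(m)-v_0(m+x)-v_0(m-x)+K_2|x|^2.
\end{equation}
Define the nonnegative function
\[
\Gamma_\eta(m)=\liminf_{\varepsilon\to0}\sum_i\Big(\frac{2v_0(m)-v_0(m+\varepsilon e_i)-v_0(m-\varepsilon e_i)}{\varepsilon^2}+K_2\Big).
\]
Conditional Jensen's inequality on each event $\{\nu=n\}$ gives
\[
\E\big[\ind{\{\nu<\infty\}}|m_\nu|^r\big]\le\E\sup_t|X_t|^r\le K(1+|m|^r).
\]
Combining \eqref{eq:marginal} at $n=\nu$, Fatou's lemma and \eqref{eq:propagate}, we obtain
\begin{equation}\label{eq:smallest}
\Pb(\nu<\infty)\,\inf_{p\le p_*}\psi'(p)\le K\big(1+|m|^r+\Gamma_\eta(m)\big).
\end{equation}

\emph{Step 3: removing the fee.} Let $\varphi\ge0$ be smooth with compact support. Apply Fatou's lemma and move the second differences onto $\varphi$. This gives
\[
\int\Gamma_\eta\varphi\,\dd m\le\int\big(-v_0\Delta\varphi+dK_2\varphi\big)\dd m,
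\]
and the right side is bounded uniformly in $\eta$. By Fatou's lemma again, $\liminf_{j}\Gamma_{1/j}(m)<\infty$ for almost every $m$.

Fix such an $m$ and a sequence $\eta_j\downarrow0$ along which $\Gamma_{\eta_j}(m)$ is bounded. On $\{\nu=\infty\}$, every reading costs at least $\inf_{p\ge p_*}\psi(p)>0$. By \eqref{eq:smallest} and Markov's inequality, under $\pi_{\eta_j}$,
\[
\Pb(N>n)\le\frac{K(m)}{\inf_{p\le p_*}\psi'(p)}+\frac{K(m)}{n\inf_{p\ge p_*}\psi(p)},
\]
uniformly in $j$. Choosing first $p_*$ small and then $n$ large shows that $N$ is tight. Lemma~\ref{lem:compact} and \eqref{eq:limits} give an optimal policy.
\end{proof}

\begin{remark}[Both restrictions are needed]\label{rem:sharp}
The model \eqref{eq:example} satisfies Assumption~\ref{ass:kalman} with $\Sigma_0=0$. For $q>1$ it has no optimal policy at $m=0$. So the exceptional set of means can be nonempty.

Next let $c(s)=\kappa s^q$ with $q\ge2$. Take $T=1$, a constant state $X\sim\Nor(m,1)$, $h(x)=x$, $A=[-1,1]$, $g=0$ and $\ell=\lambda(1+a\tanh x)$. For $\lambda$ large, one reading of strength $1$ at time $0$ is better than none, for all $|m|\le1$. An optimal nonrandomized policy would thus have a first reading, of precision $p$ say.

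Replace this reading by two successive readings of precision $p/2$. The price does not increase, and their normalized sum reproduces the original reading. With positive probability, the first of them is so large that the conditional expectation of $\lambda(1-\tanh X)$ is below the price of the second. On that event it is strictly better to stop reading and use $a=-1$. Hence there is no optimal policy for any $m\in[-1,1]$.
\end{remark}

\section{Nonlinear models below the critical price}
\label{sec:below}

In this section $c(s)=\kappa s^q$ with $\kappa>0$.

\subsection{A smooth model with dense reading times}

In the example of Section~\ref{sec:example}, the prior makes the controller exactly indifferent. With a nonlinear sensor no special prior is needed. Diffusion erases the high frequencies of any belief, and so it keeps restoring near-indifference about decisions that depend on them.

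Let $k_j=2^j$ and $r_j=e^{-k_j}$ for $j\ge1$. Let $\theta:\R\to[-1,1]$ be smooth and $1$-periodic, equal to $1$ on $[0,\frac16]$ and to $-1$ on $[\frac12,\frac23]$. Consider the scalar model with $X_t=X_0+W_t$, $A=[0,1]$, $g=0$ and
\begin{equation}\label{eq:dense-model}
h(x)=\sum_{j\ge1}r_j\cos k_jx,\qquad\ell(x,a)=1+\sum_{j\ge1}r_j\,\theta(4^ja)\cos k_jx.
\end{equation}
It is bounded and autonomous, and $h$ and $\ell$ are smooth with bounded derivatives.

\begin{theorem}[No interval without a reading]\label{thr:dense}
In the model \eqref{eq:dense-model}, let $q>1$, $\kappa>0$ and $T>0$. For every nonempty open interval $I\subset[0,T]$ there is $\gamma_I>0$ such that, for every prior and every policy $\pi$,
\begin{equation}\label{eq:dense}
J(\pi)-V\ge\gamma_I\,\Pb(\pi\text{ takes no reading in }I).
\end{equation}
Consequently, no prior admits an optimal policy. Along every minimizing sequence, the length of the longest interval without a reading tends to zero in probability.
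\end{theorem}

\begin{proof}
For $a=\sum_{j\ge1}d_j4^{-j-1}$ with $d_j\in\{0,2\}$, we have $\theta(4^ja)=1-d_j$. Thus the control can choose the signs of all the terms of $\ell$ independently. It does not affect $X$. Without raising the cost, we may therefore assume that $\pi$ always chooses a pattern of signs.

Write $I=(t-\delta,t+\delta)$. The event that there is no reading in $I$ is the disjoint union over $n\ge0$ of the events
\[
E_n=\{N\ge n,\ t_n\le t-\delta\}\cap\{N=n\text{ or }t_{n+1}\ge t+\delta\}\in\F_n.
\]
On $E_n$, independence of the Brownian increments gives
\begin{equation}\label{eq:fourier}
\big|\E[e^{ikX_{t'}}|\F_n]\big|\le e^{-\delta k^2/2},\qquad t'\ge t,\ k\in\R.
\end{equation}

Fix a large $j$. On each $E_n$, insert a reading $Y$ of strength $s\le r_j$ at time $t$, and set the $j$-th sign to $-\sgn Y$ on $[t,t+\delta)$. Leave all other decisions unchanged. Since $|k_i-k_j|\ge k_j/2$ for $i\ne j$, estimate \eqref{eq:fourier} implies
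\[
\E[h(X_t)\cos k_jX_t|\F_n]=\frac{r_j}2+O\big(e^{-\delta k_j^2/8}\big).
\]
Together with $2\Phi(y)-1=\sqrt{2/\pi}\,y+O(|y|^3)$, this gives
\[
\E[\sgn(Y)\cos k_jX_t|\F_n]\ge\frac{sr_j}4
\]
for all $j$ beyond a threshold that depends only on $\delta$. At time $t+\tau$ this correlation is multiplied by $e^{-k_j^2\tau/2}$, whose integral over $[0,\delta]$ is at least $k_j^{-2}$ for large $j$.

By \eqref{eq:fourier}, the original $j$-th sign saved at most $\delta e^{-\delta k_j^2/2}$ on $[t,t+\delta)$. On $E_n$, the modification therefore lowers the conditional expected cost by at least
\[
\gamma_I=\frac{sr_j^2}{4k_j^2}-\delta e^{-\delta k_j^2/2}-\kappa s^q.
\]
Take $s=r_j^\lambda$ with $\lambda=\max\{1,3/(q-1)\}$. Then $s^q\le sr_j^3$, and $\gamma_I>0$ for large $j$. This proves \eqref{eq:dense}.

An optimal policy would have to read almost surely in every interval with rational endpoints, which contradicts $N<\infty$. The last assertion follows by applying \eqref{eq:dense} to the intervals of a fine partition.
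\end{proof}

\subsection{The number of readings needed for near-optimality}

The counting lemma remains informative when no optimum exists. Define
\[
\mathsf N_q(\varepsilon)=\sup\ \inf\{\E N:\ J(\pi)\le V+\varepsilon\},
\]
where the supremum runs over all bounded models with $B=L=1$, in all dimensions.

\begin{theorem}[Sharp worst-case order]\label{thr:rate}
Fix $\kappa>0$. If $0<q\le1$, then $\mathsf N_q$ is bounded. If $1<q<2$, there is a constant $K=K(q,\kappa)$ such that, for all small $\varepsilon>0$,
\[
K^{-1}\varepsilon^{-\frac{2(q-1)}{2-q}}\le\mathsf N_q(\varepsilon)\le K\varepsilon^{-\frac{2(q-1)}{2-q}}.
\]
If $q\ge2$, then $\mathsf N_q(\varepsilon)=\infty$ for all small $\varepsilon>0$.
\end{theorem}

\begin{proof}
The case $q\le1$ is contained in Theorem~\ref{thr:critical}. Let $q>1$. All constants below depend only on $q$ and $\kappa$.

\emph{Upper bound.} Suppose that $q<2$. Since $\kappa s^q+\eta\ge\kappa^{1/q}\eta^{1-1/q}s$, Lemma~\ref{lem:count} shows that $\pi_\eta$ satisfies
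\[
\E N\le K\eta^{-2(q-1)/q},\qquad0<\eta\le1.
\]
The function $\eta\mapsto V^\eta$ is concave, and this expectation is a supergradient at $\eta$. Integrating and using \eqref{eq:limits}, we get
\[
J(\pi_\eta)-V\le V^\eta-V\le K\eta^{(2-q)/q}.
\]
It remains to choose $\eta$ so that the right side equals $\varepsilon$.

\emph{A family of models.} Let $\xi_1,\dots,\xi_M$ be independent fair signs, constant in time. Choose $2M$ disjoint time intervals, carrying in this order continuous functions $\chi_1,\varphi_1,\dots,\chi_M,\varphi_M\ge0$ with $\max\chi_i=1$ and $\int\varphi_i=1$. The state is $(\xi,S)$, where $S_0=0$. We take $A=[-1,1]$, $\sigma=0$, $\ell=0$ and
\[
\dot S=\frac a{\sqrt M}\sum_i\varphi_i(t)\xi_i,\qquad h=\sum_i\chi_i(t)\sin\frac{\pi\xi_i}2,\qquad g=\frac{1-\sin S}2.
\]
This is a bounded model with $B=L=1$.

Under any policy, $S_T=M^{-1/2}\sum_i\bar a_i\xi_i$, where the numbers $\bar a_i\in[-1,1]$ are determined by the seed and the readings. Each reading concerns at most one sign, so the likelihood factorizes. Given the seed and all the readings, the signs are therefore independent. Denote their conditional means by $\widehat\xi_i$. We can couple them with independent fair signs so that the $i$-th pair differs with probability $|\widehat\xi_i|/2$. For fair signs the sine has mean zero. Hence
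\[
\E\sin S_T\le M^{-1/2}\sum_i\E|\widehat\xi_i|.
\]
By Bayes' formula, a reading of strength $s$ changes the conditional mean of its sign, in expected absolute value, by at most half the $L^1$ distance between the densities of $\Nor(s,1)$ and $\Nor(-s,1)$. This is at most $s$. So $\sum_i\E|\widehat\xi_i|\le\E\sum_ns_n$. With $\gamma_M=M^{-q/(2(q-1))}$, maximizing over each $s_n$ gives
\begin{equation}\label{eq:few}
J(\pi)\ge\frac12-\E\sum_{n\le N}\Big(\frac{s_n}{2\sqrt M}-\kappa s_n^q\Big)\ge\frac12-K\gamma_M\,\E N.
\end{equation}

\emph{A good policy.} Read each sign once, at a maximum of $\chi_i$, with a common strength $s\le M^{-1/2}$. Use $a=\sgn Y_i$ on the support of $\varphi_i$. The variables $\xi_i\sgn Y_i$ are independent signs with mean $2\Phi(s)-1$. Hence, for large $M$,
\[
\E\sin S_T=\operatorname{Im}\Big(\cos M^{-1/2}+i\,(2\Phi(s)-1)\sin M^{-1/2}\Big)^M\ge\frac{s\sqrt M}3.
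\]
Indeed, the modulus of the power is at least $e^{-1/2}+o(1)$, and its argument is $(1+o(1))\sqrt{2/\pi}\,s\sqrt M$, uniformly in $s\le M^{-1/2}$. Thus
\begin{equation}\label{eq:many}
V\le\frac12-\frac{s\sqrt M}6+\kappa Ms^q.
\end{equation}

\emph{Lower bounds.} Fix $\delta\in(0,1)$ so small that $2\varepsilon_0\coloneqq\delta/6-\kappa\delta^q>0$. If $q<2$, take $s=\delta M^{-1/(2(q-1))}$ in \eqref{eq:many}, which gives $V\le\frac12-2\varepsilon_0M\gamma_M$. By \eqref{eq:few}, every policy within $\varepsilon_0M\gamma_M$ of the optimum has $\E N\ge\varepsilon_0M/K$. Since $M\gamma_M=M^{-(2-q)/(2(q-1))}$, the lower bound follows by taking the largest $M$ with $\varepsilon_0M\gamma_M\ge\varepsilon$.

If $q\ge2$, take $s=\delta M^{-1/2}$, which gives $V\le\frac12-2\varepsilon_0$. Every $\varepsilon_0$-optimal policy then has $\E N\ge\varepsilon_0/(K\gamma_M)$, and this tends to infinity with $M$.
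\end{proof}

\appendix

\section{Details on compactness}
\label{sec:appendix}

We describe the Markov decision process of Section~\ref{sec:general} and prove Lemma~\ref{lem:compact}, following the approach of \cite{Sch75}.

The state space is $[0,T]\times\mathcal P(\R^d)$, with the weak topology, together with an isolated terminal state. Let $\mathcal A$ be the compact space of relaxed control paths, viewed as measures $\dd t\,\alpha_t(\dd a)$. A decision is a point
\[
u=(t',\alpha,s,\iota)\in[0,T]\times\mathcal A\times[0,\infty)\times\{\text{read},\text{stop}\}.
\]
From the state $(t,\mu)$, the control $\alpha$ is applied until $t\vee t'$ if $\iota=\text{read}$, and until $T$ otherwise. To make the decision space closed, we allow null readings with $s=0$, at the fee $\eta$. They carry no information. Deleting them and concatenating the adjacent control paths gives a policy in the sense of Definition~\ref{def:policy}, at no greater cost. For $\eta>0$, an optimal strategy never uses them.

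\emph{Continuity.} The law of the solution of \eqref{eq:sde}, extended as a constant before its starting time, depends continuously on $(t,\mu,\alpha)$. Indeed, along a convergent sequence these laws are tight. The generator is linear in $\alpha$ and has continuous coefficients, so every limit point solves the limiting martingale problem, whose solution is unique. Approximating $\ell$ and $g$ from below by bounded continuous functions shows that the stage cost $\rho$ is lower semicontinuous.

Let $\phi$ be the standard normal density. For fixed $y$, the likelihood $\phi(y-sh(t,x))$ is positive, bounded and continuous in $(t,s,x)$. Suppose that the time, the strength and the predicted law converge. Then, for each $y$, the predictive density of the reading converges and the posterior converges weakly. By Scheff\'e's lemma, the predictive densities converge in $L^1$. It follows that $Q$ is weakly continuous.

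\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Pass to a subsequence along which the costs converge to their lower limit. Let $P_j$ be the law of the sequence $(z_n,u_n)_{n\ge0}$ of states and decisions under $\pi_j$, where stopping decisions have $s=0$ and a fixed dummy decision is used in the terminal state.

The strengths are tight, because the costs are bounded and $c(s)\to\infty$. The other components of the decisions lie in compact sets. A weakly continuous kernel maps compact sets to tight families, so each $z_n$ is tight by induction. Hence a subsequence of $(P_j)$ converges weakly to a law $P$.

For bounded continuous functions $f$ and $G$, the identity
\[
\E\big[G(z_0,u_0,\dots,z_n,u_n)f(z_{n+1})\big]=\E\Big[G(z_0,u_0,\dots,z_n,u_n)\int f\,\dd Q(\cdot|z_n,u_n)\Big]
\]
holds under every $P_j$, and it passes to the limit. Thus $P$ is generated by drawing each decision from its conditional law under $P$ given the preceding states and decisions. These draws can be made from the seed, and the beliefs are functions of the past decisions and readings.

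The event of having stopped by stage $n$ is both open and closed. Tightness of $N$ therefore gives $P(N<\infty)=1$. The total cost without fees and the number of readings are nonnegative lower semicontinuous functions of the sequence $(z_n,u_n)$. Consequently, the cost under $P$ with fee $\eta$ is at most $\liminf_jJ^{\eta_j}(\pi_j)$. Deleting the null readings completes the proof.
\end{proof}

\end{document}
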